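\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt,parsep=0pt}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Minimal-Blacklists Theorem \\ for Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Gonczarowski} proved that in a market of $n$ women and $n$ men, given the men's
preference lists, the women can turn any perfect matching that is acceptable to the men
into the unique stable matching while declaring very few men unacceptable. Their blacklists
can be chosen pairwise disjoint, with some number $n_b\le n/2$ of them nonempty and with at
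most $n-n_b$ entries in total. His proof is a long induction over runs of the Gale-Shapley
algorithm, and finds the women's lists in worst-case $O(n^3)$ time.

We prove this theorem in less than a page, using only the definition of stability. The
women take one turn each in growing a forest on the set of men. A woman who can join her
intended partner's tree to another one blacklists nobody, and a woman who cannot blacklists
only men of that tree. The construction takes $O(n^2)$ time in the worst case, which is
optimal when the lists are written out explicitly. It also leads to short proofs of
Gonczarowski's tightness theorem for perfect matchings and of his upper bounds for partial
matchings.
\end{abstract}

\noindent\textbf{Keywords}: Stable Matching; Coalitional Manipulation; Blacklist; Suitor;
Rooted Forest

\section{Introduction}

In the marriage market of \citet{GS62}, each member of a set $W$ of women ranks some members
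of a set $M$ of men, and vice versa. Those whom a participant leaves unranked form that
participant's \emph{blacklist}. A stable matching always exists, and the men-proposing
Gale-Shapley algorithm finds the one that is best for every man. The women can nevertheless
obtain their own favourite stable matching if each of them cuts her list just below her
partner in it \citep{GS85}. With $n$ participants on each side, this may put as many as
$n(n-1)$ entries on the women's blacklists. \citet{GI89} raised the question of what can be
achieved by reordering the lists as well.

\citet{Gonczarowski} gave the answer: fewer than $n$ entries always suffice. The purpose of
this paper is to give a simple proof of his theorem, whose main content is as follows.

\begin{thm}[Abridged version of Theorem~\ref{main}]
Suppose that $|W|=|M|=n$. Given the men's lists and a perfect matching $\mu$ that pairs no
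man with a woman he blacklists, one can compute in $O(n^2)$ time lists for the women under
which $\mu$ is the unique stable matching, at most $n/2$ women blacklist anyone, and the
women's blacklists have fewer than $n$ entries in total.
\end{thm}

The original proof, which is the only one that we know of in the literature, steers the
Gale-Shapley algorithm toward $\mu$. It triggers cycles of rejections, splices them into one
another, and carries eight invariants through an induction that compares differently timed
runs. It relies on the independence of the outcome from the timing \citep{DF81}, and on the
fact that the best stable matching for the men is the worst for the women \citep{MW71}. Since
the algorithm has to be rerun, the resulting time bounds are $O(n^3)$ in the worst case and
$O(n^2\log n)$ on average. A worst-case bound of $O(n^2)$ is obtained there when the men's
top choices are distinct.

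Our proof never runs the Gale-Shapley algorithm and uses no theorem about stable matchings.
Each woman's list is written once, by a two-case rule that also builds a rooted forest on the
men. The bounds hold because each nonempty blacklist lies in its own tree and omits the root.
Uniqueness follows by induction on the depth in the forest.

Section~\ref{blacklists} states the theorem in full, together with two companion results of
\citet{Gonczarowski} that we reprove with the same forest: tightness for perfect matchings
(Theorem~\ref{tight}) and the upper bounds for partial matchings (Theorem~\ref{partial}).
In all three statements, only the improved running times are new. We do not revisit his
results on divorces, on online strategies, or on tightness for partial matchings. Complete
proofs appear in the appendix; the entire proof of the main theorem is
Appendix~\ref{main-proof}.

\section{Additional Related Work}

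The work closest to our argument is that of \citet{KM09}. For balanced markets with complete
lists, they show that the women can make $\mu$ the outcome of the Gale-Shapley algorithm
without any blacklists exactly when all vertices of a certain \emph{suitor graph} are
reachable from its root, and in that case they find suitable lists in $O(n^2)$ time. We owe
to their work the use of suitors, and the idea of choosing the women's second choices along
a tree. A rooted-tree criterion for a related problem is given by \citet{SY11}, and
\citet{DST15} use the strongly connected components of the suitor graph to study
manipulation by arbitrary coalitions of women with complete lists. What we add is the
observation that Gonczarowski's bounds require no analysis of reachability or of strong
connectivity. It is enough to join trees greedily, in any order, in the manner familiar from
spanning-tree algorithms \citep{Kruskal}. The women at whom this process gets stuck
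automatically have disjoint sets of suitors.

Some ingredients are also present in the proof of \citet{Gonczarowski}. There too, every
woman ranks her intended partner first, and the final count uses the fact that the partner
of a woman with a nonempty blacklist is blacklisted by nobody. Our joining of two trees may
be seen as a static counterpart of his merging of two rejection cycles, which is likewise
achieved by moving a man to second place on a list.

Two later papers study related problems in which the orders of the women's lists are given.
\citet{BBHN21} use minimum-weight arborescences to find the fewest pairs that must be made
unacceptable for a given matching to become the unique stable one. \citet{NNV20} use rotations
to show that at most $\lfloor n/2\rfloor$ women need to act strategically in order to obtain
the women's favourite stable matching; their bound counts women rather than blacklist entries.

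None of the results mentioned in this section is used in our proofs.

\section{Model and Preliminaries}

Let $W$ and $M$ be disjoint, finite and nonempty sets of women and men. We follow the
terminology of \citet{Gonczarowski}.

\begin{defn}[Preference Lists; Blacklists]
A \emph{preference list} of a participant is a totally ordered subset of the opposite side.
The rest of the opposite side is the participant's \emph{blacklist}. A participant
\emph{prefers} earlier entries of the list over later ones, any entry over being unmatched,
and being unmatched over any member of the blacklist. A \emph{profile} $\mathcal{P}_W$
(resp.\ $\mathcal{P}_M$) consists of one list for each woman (resp.\ man). The
\emph{combined size} of some blacklists is the sum of their sizes.
\end{defn}

\begin{defn}[Matching]
A \emph{matching} $\mu$ is a set of disjoint woman--man pairs. We write $\mu(p)$ for the
partner of a participant $p$, with $\mu(p)=\emptyset$ standing for being unmatched. The sets
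of matched women and men are denoted by $W_\mu$ and $M_\mu$. A matching is \emph{perfect} if
everyone is matched.
\end{defn}

\begin{defn}[Rationality; Stability]
A matching $\mu$ is \emph{$M$-rational} (resp.\ \emph{$W$-rational}) if no man (resp.\ woman)
blacklists his (resp.\ her) partner. A pair $(w,m)$ \emph{blocks} $\mu$ if $w$ prefers $m$
over $\mu(w)$ and $m$ prefers $w$ over $\mu(m)$. A matching is \emph{stable} if it is
$M$-rational and $W$-rational and no pair blocks it. A stable matching is \emph{$M$-optimal}
if no man is better off in another stable matching.
\end{defn}

We need one further notion, which does not depend on the women's lists.

\begin{defn}[Suitor]
Given $\mathcal{P}_M$ and an $M$-rational target matching $\mu$, a man $m$ is a
\emph{suitor} of a woman $w$ if he prefers $w$ over $\mu(m)$. In particular, $\mu(w)$ is not
a suitor of $w$.
\end{defn}

\section{Blacklists}\label{blacklists}

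\subsection{Perfect Matchings}

The following is the main theorem of \citet[Theorem~4]{Gonczarowski}. Its worst-, best- and
average-case time bounds are replaced here by a single bound that implies all three.

\begin{thm}[Manipulation with Minimal Blacklists]\label{main}
Suppose that $|W|=|M|=n$. For any profile $\mathcal{P}_M$ and any $M$-rational perfect
matching $\mu$, there is a profile $\mathcal{P}_W$ with the following properties.
\begin{enumerate}
\item Under $\mathcal{P}_W$ and $\mathcal{P}_M$, the matching $\mu$ is the unique stable
matching.
\item No two women blacklist the same man.
\item The number $n_b$ of women with a nonempty blacklist satisfies
$n_b\le\lfloor n/2\rfloor$.
\item The women's blacklists have combined size at most $n-n_b$.
\end{enumerate}
Such a profile can be computed in worst-case $O(n^2)$ time.
\end{thm}

In particular, the combined size is at most $n-1$: this follows from Part~4 if $n_b\ge1$, and
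is trivial if $n_b=0$. The women's preference lists therefore have more than $n^2-n$ entries
in total, so the running time is optimal for algorithms that write them out.

Every pattern of blacklist sizes allowed by Theorem~\ref{main} is unavoidable in some market
\citep[Theorem~5 and Remark~1]{Gonczarowski}.

\begin{thm}[Tightness of Theorem~\ref{main}]\label{tight}
Suppose that $|W|=|M|=n$. Let $k\ge0$, and let $l_1,\ldots,l_k$ be positive integers whose sum
is at most $n-k$. There are a profile $\mathcal{P}_M$ with empty blacklists and a perfect
matching $\mu$ with the following properties.
\begin{enumerate}
\item Some profile $\mathcal{P}_W$ with exactly $k$ nonempty blacklists, which are pairwise
disjoint and have sizes $l_1,\ldots,l_k$, makes $\mu$ the unique stable matching.
\item In any profile for $W$ that makes $\mu$ the unique stable matching, or merely the
$M$-optimal one, there are distinct women $w_1,\ldots,w_k$ such that each $w_i$ blacklists at
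least $l_i$ men.
\end{enumerate}
\end{thm}

\begin{remark}
As in the original paper, ``minimal'' refers to this worst-case tightness. We do not claim
that our construction minimizes the blacklists in each individual market.
\end{remark}

\subsubsection{Proof Outline of Theorem~\ref*{main}}

Suppose that each woman $w$ ranks $\mu(w)$ first. In a stable matching, her partner can then
only be $\mu(w)$ or a suitor, and she has two ways of ruling out the suitors. She can blacklist
all of them. Alternatively, she can rank one suitor $m$ second and blacklist nobody: if $m$ is
known to be matched with $\mu(m)$, then he would gladly leave for $w$, so stability requires
that she have someone better than $m$, who can only be $\mu(w)$.

The second way is free, but it makes one couple depend on another, and these dependencies must
not be circular. We record each dependency by making $m$ the parent of $\mu(w)$, and we let
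every woman in turn use the second way unless each of her suitors would close a cycle. In that
case all of her suitors lie in the tree rooted at $\mu(w)$, and she blacklists them. Different
trees are disjoint, and hence so are the blacklists.

\begin{ex}
Let $n=4$ and $\mu(w_i)=m_i$ for all $i$, and let the men's lists begin as follows:
\[
m_1: w_2,w_3,w_1;\qquad m_2: w_1,w_3,w_2;\qquad m_3: w_1,w_4,w_3;\qquad m_4: w_4.
\]
First, $w_1$ ranks her suitor $m_2$ second, making him the parent of $m_1$. The only suitor of
$w_2$ is $m_1$, who now lies in the tree of $m_2$, so she blacklists him. Then $w_3$ ranks
$m_1$ second and $w_4$ ranks $m_3$ second. The forest is the path $m_2,m_1,m_3,m_4$, rooted at
$m_2$. A single blacklist entry determines the partners of $w_2,w_1,w_3,w_4$, in this order.
\end{ex}

\subsection{Partial Matchings}

A man who is to remain unmatched is a suitor of every woman on his list, and he serves as a
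root that costs no blacklist. This explains why a surplus of men helps the women, and yields
the following result of \citet[Theorem~6]{Gonczarowski}, with his best-case running time now
holding in the worst case.

\begin{thm}[Partial Matchings]\label{partial}
Let $W$ and $M$ have any sizes, let $\mathcal{P}_M$ be a profile, and let $\mu$ be an
$M$-rational matching with $n_\mu$ pairs. Let $H$ be the set of women in $W_\mu$ who are on the
list of some man in $M\setminus M_\mu$, and let $n_h=|H|$. There is a profile $\mathcal{P}_W$
with the following properties.
\begin{enumerate}
\item Under $\mathcal{P}_W$ and $\mathcal{P}_M$, the matching $\mu$ is the unique stable
matching.
\item The blacklists of the women in $W_\mu$ are pairwise disjoint subsets of $M_\mu$.
\item The number $n_b$ of women in $W_\mu$ with a nonempty blacklist satisfies
$n_b\le\lfloor(n_\mu-n_h)/2\rfloor$.
\item The blacklists of the women in $W_\mu$ have combined size at most $n_\mu-n_h-n_b$.
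\end{enumerate}
Such a profile can be computed in worst-case $O(|W|\cdot|M|)$ time.
\end{thm}

As in the original statement, the blacklists of unmatched women are not bounded. If $\mu$
matches all women and some unmatched man has an empty blacklist, then $n_h=n_\mu$, and no woman
blacklists anyone.

\clearpage
\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref*{main}}\label{main-proof}

\paragraph{Construction.}
We grow a forest of rooted trees on the vertex set $M$, starting with no edges. The women take
one turn each, in any order. On the turn of $w$:
\begin{enumerate}[label=(\alph*)]
\item If $w$ has a suitor outside the tree that currently contains $\mu(w)$, choose one such
suitor $m$ and make him the parent of $\mu(w)$. The list of $w$ is $\mu(w)$, then $m$, then all
remaining men in any order.
\item Otherwise, $w$ blacklists exactly her suitors. Her list is $\mu(w)$, then all remaining
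non-suitors in any order.
\end{enumerate}
The man $\mu(w)$ can acquire a parent only on the turn of $w$, so he is a root when that turn
begins. Step~(a) thus attaches the root of one tree to a vertex of another. Hence we always have
a rooted forest, and two men who share a tree continue to do so. From now on we refer to the
final forest, in which $\mu(w)$ is a root exactly when $w$ used~(b).

\paragraph{Blacklists.}
A woman $w$ with a nonempty blacklist used~(b), so her blacklist lies in the tree whose root is
$\mu(w)$, and omits this root. The $n_b$ nonempty blacklists therefore lie in $n_b$ different
trees, and none of them contains a root. So they are pairwise disjoint, and their combined size
$s$ satisfies $n_b\le s\le n-n_b$. This proves Parts~2, 3 and~4.

\paragraph{Uniqueness.}
The matching $\mu$ is stable, because it is $M$-rational and gives every woman her top choice.
Let $\nu$ be any stable matching. No man $m$ prefers $\mu(m)$ over $\nu(m)$, since he is the top
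choice of $\mu(m)$ and the two would block $\nu$. Hence $\nu$ matches every man, so it is
perfect, and
\begin{equation}\label{star}
\text{for every woman $w$, the man $\nu(w)$ is either $\mu(w)$ or a suitor of $w$.}\tag{$*$}
\end{equation}
We show that $\nu(w)=\mu(w)$ for every $w$, by induction on the depth of $\mu(w)$ in the forest.
If $\mu(w)$ is a root, then $w$ blacklists all her suitors, and \eqref{star} gives
$\nu(w)=\mu(w)$. Otherwise, let $m$ be the parent of $\mu(w)$. By the induction hypothesis,
$\nu(m)=\mu(m)$. As $m$ is a suitor of $w$, he prefers $w$ over $\nu(m)$, and in particular
$\nu(w)\ne m$. Since $(w,m)$ does not block $\nu$, the woman $w$ prefers $\nu(w)$ over $m$. But
$m$ is second on her list, so $\nu(w)=\mu(w)$. This proves Part~1.

\paragraph{Running time.}
One scan of the men's lists finds the suitors of all women in $O(n^2)$ time. Keep each man
labelled with the root of his current tree. A turn consists of reading the labels of one woman's
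suitors, writing her list, and relabelling at most $n$ men. Each of the $n$ turns thus takes
$O(n)$ time.\qed

\subsection{Proofs of Theorems~\ref*{tight} and~\ref*{partial}}

The lower bound below uses the standard exchange of partners along a cycle, as in the rotations
of \citet{IL86} and the stable improvement cycles of \citet{EE08}.

\begin{proof}[Proof of Theorem~\ref{tight}]
Fix any perfect matching $\mu$. Partition $M$ into \emph{blocks}: sets $C_1,\ldots,C_k$ with
$|C_i|=l_i+1$, and a singleton for each remaining man. A man $m$ in a block $C$ lists first the
women of $\mu(C\setminus\{m\})$, then $\mu(m)$, and then all other women. The suitors of
$\mu(m)$ are thus exactly the men of $C\setminus\{m\}$.

For Part~1, apply the construction of Appendix~\ref{main-proof}. Every edge of the forest joins
two men of the same block, so every tree lies within a block. The tree with root $m$ contains all
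suitors of $\mu(m)$, so it spans the whole block of $m$. Each block $C$ therefore has exactly one
root, whose partner blacklists the other $|C|-1$ men of $C$. All other blacklists are empty, as
required.

For Part~2, consider any profile for $W$ under which $\mu$ is the $M$-optimal stable matching.
It suffices to show that for each $i$, some woman of $\mu(C_i)$ blacklists all $l_i$ of her
suitors. Suppose instead that every $w\in\mu(C_i)$ has a suitor on her list, and let
$f(w)\in C_i$ be the one she ranks highest. The map $w\mapsto\mu(f(w))$ sends the finite set
$\mu(C_i)$ into itself, so it has a cycle. Let $Z$ be the set of women on this cycle; then $f$ is
a bijection from $Z$ to $\mu(Z)$. Define a perfect matching $\nu$ by $\nu(w)=f(w)$ for $w\in Z$
and $\nu(w)=\mu(w)$ for $w\notin Z$.

The matching $\nu$ is rational for both sides. The men of $\mu(Z)$ are better off in $\nu$ than
in $\mu$, and all other men keep their partners. So if $(w,m)$ blocks $\nu$, then $m$ is a suitor
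of $w$ whom she prefers over $\nu(w)$. For $w\in Z$ this contradicts the choice of $f(w)$, and
for $w\notin Z$ it contradicts the stability of $\mu$. Hence $\nu$ is stable, contradicting the
$M$-optimality of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{partial}]
Each woman outside $W_\mu$ blacklists exactly her suitors, and ranks the other men in any order.
Run the construction of Appendix~\ref{main-proof} on the vertex set $M$, giving turns only to the
women of $W_\mu$, and letting each $w\in H$ use~(a) with a suitor from $M\setminus M_\mu$. This is
possible: she has such a suitor by the definition of $H$, and he never acquires a parent, so on
her turn he and $\mu(w)$ are the roots of different trees. Finding the suitors takes
$O(|W|\cdot|M|)$ time, and each woman then takes $O(|M|)$ time.

As before, the $n_b$ nonempty blacklists of women in $W_\mu$ lie in $n_b$ different trees with
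roots in $M_\mu$, and omit these roots. Every man of $(M\setminus M_\mu)\cup\mu(H)$ lies in a tree
whose root is outside $M_\mu$. Those $n_b$ trees are therefore contained in
$M_\mu\setminus\mu(H)$, a set of size $n_\mu-n_h$. So the blacklists in question are pairwise
disjoint subsets of $M_\mu$, and their combined size $s$ satisfies
$n_b\le s\le n_\mu-n_h-n_b$. This proves Parts~2, 3 and~4.

The matching $\mu$ is stable, because it is $M$-rational, every matched woman has her top choice,
and every unmatched woman blacklists all her suitors. Let $\nu$ be any stable matching. As before,
no $m\in M_\mu$ prefers $\mu(m)$ over $\nu(m)$, so $\nu$ matches all of $M_\mu$. Moreover, a man
outside $M_\mu$ is a suitor of every woman on his list. Hence \eqref{star} holds for every woman
who is matched in $\nu$, which shows that the women outside $W_\mu$ are unmatched in $\nu$. Since
$|W_\mu|=|M_\mu|$, it follows that $\nu$ matches $M_\mu$ onto $W_\mu$ and matches nobody else.
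The induction of Appendix~\ref{main-proof} now gives $\nu(w)=\mu(w)$ for all $w\in W_\mu$. The
only new case is that of a parent $m\notin M_\mu$, for whom the required equality
$\nu(m)=\mu(m)$ holds because he is unmatched in both matchings. This proves Part~1.
\end{proof}

\end{document}
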